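# Size and complexity of the duality gap in factorization bounds for a convex quadratic form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f^*$ be the maximum of a positive definite quadratic form on a polytope in $\mathbb R^n$. Hladík, Hartman and Zamani bounded $f^*$ by a min–max value $g^*$, based on the maximum norm and the best factorization of the objective matrix, and proved $f^*\le g^*\le nf^*$. We determine the worst-case gap. Over polytopes with at most $N\ge3$ vertices, the supremum of $g^*/f^*$ is $n(1-N^{-2/n})+O(\ln\ln N)$, uniformly in $n$. Over full-dimensional polytopes with at most $m$ facets, it is of order $\min\{n,\ln\binom mn\}$. We then show that, unless NP = ZPP, no polynomial-time algorithm distinguishes $g^*=f^*$ from $g^*>n^{1-\varepsilon}f^*$ for any fixed $\varepsilon\in(0,1)$, even when a maximizer is known. The exponent is optimal. We also bound the worst-case gain from general preconditioning and prove the conjectured co-NP-hardness of recognizing preconditioners in the nonnegative case.

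**Keywords** Convex quadratic form · Factorization · Maximum norm · Duality gap · Hardness of approximation

## 1 Introduction

We study upper bounds on

$$f^*=\max\ x^TAx\ \text{ subject to }\ x\in\mathcal M,$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $\mathcal M\neq\{0\}$ is a nonempty convex polytope. Computing $f^*$ is NP-hard [15]. If $\mathcal M=-\mathcal M$ is given by $m$ inequalities, then semidefinite programming approximates $f^*$ within a factor $O(\ln m)$ [11].

**Upper bound.** Fix a factorization $A=G^TG$ with $G$ square, and let $\mathcal H$ be the group of orthogonal matrices of order $n$. Continuing [6], Hladík, Hartman and Zamani [7, Theorem 1 and Proposition 1] proved

$$f^*=n\max_{x\in\mathcal M}\min_{H\in\mathcal H}\|HGx\|_\infty^2\ \le\ g^*:=n\min_{H\in\mathcal H}\max_{x\in\mathcal M}\|HGx\|_\infty^2\ \le\ nf^*.\tag{1}$$

They asked for which feasible sets the bound is good, how hard it is to compute $g^*$, and what is gained by nonorthogonal preconditioners.

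Theorems 1 and 2 replace the last factor $n$ in (1) by the correct function of the number of vertices and, up to a constant factor, of the number of facets. Theorem 3 is our principal result. It says that, unless NP = ZPP, instances with zero gap cannot be efficiently told apart from instances with nearly maximal gap. On symmetric polytopes, the dual value $g^*$ is therefore far harder to approximate than $f^*$.

**Related work.** Kashin and Szarek [8, 9] studied realizations of a Gram matrix by vectors of small maximum norm. The logarithmic order in Theorem 1 and the use of a net in a subspace of small dimension go back to their work. What Theorem 1 adds is the asymptotically exact value for all relations between $n$ and $N$. The usual single random rotation gives the factor $2\ln(nN)+O(1)$, which for simplices is twice the true worst case. For a centered box, $g^*$ concerns factors of small $\ell_1$-norm, and related lower bounds were proved by Bandeira, Mixon and Steinerberger [1].

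Theorem 1 also uses random covering as in Rogers [13], and Theorem 2 uses the concentration proof of Dvoretzky's theorem [3]. In Theorem 3, we combine a small probability estimate with a net of matrices, in the manner of Gluskin [4]. The net comes from Maurey's sampling argument [12]. We know of no earlier hardness result for $g^*$.

**Notation.** We write $e$ for the all-ones vector, $e_i$ for the canonical unit vectors and $P_F$ for the orthogonal projector onto a subspace $F$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$ are the spectral and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Random bases and orthogonal matrices are Haar distributed. With $h(u):=\max_{x\in\mathcal M}|u^TGx|$, we have

$$f^*=\max_{\|u\|_2=1}h(u)^2,\qquad g^*=n\min_{u_1,\dots,u_n\text{ orthonormal}}\ \max_i h(u_i)^2.$$

## 2 Duality gap for the maximum norm

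We begin with two elementary estimates.

**Lemma 1** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, and let $t\in[0,1]$. Then*

$$\tfrac1{2k}(1-t^2)^{(k-1)/2}\le\Pr(|\theta_1|\ge t)\le(1-t^2)^{(k-1)/2}.$$

*Proof* Put $\rho=\sqrt{1-t^2}$ and $J(\rho)=\int_0^1z^{k-2}(1-\rho^2z^2)^{-1/2}dz$. The density of $\sqrt{1-\theta_1^2}$ is proportional to $y^{k-2}(1-y^2)^{-1/2}$, so the probability equals $\rho^{k-1}J(\rho)/J(1)$. Now use $\frac1{k-1}\le J(\rho)\le J(1)\le\frac\pi2$. □

**Lemma 2** *If $\dim F=k$, $r\geq0$ and $h(u)\ge r\|P_Fu\|_2$ for all $u$, then $g^*\ge kr^2$.*

*Proof* Every orthonormal basis satisfies $n\max_ih(u_i)^2\ge r^2\sum_i\|P_Fu_i\|_2^2=kr^2$. □

**Theorem 1** *Let $n\ge1$ and $N\ge3$, and let $A$ be positive definite.*

*(i) Every polytope $\mathcal M$ with at most $N$ vertices satisfies*

$$f^*\le g^*\le\big(n(1-N^{-2/n})+C\ln\ln N\big)f^*.$$

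*(ii) Some polytope $\mathcal M\ne\{0\}$ with at most $N$ vertices satisfies*

$$g^*\ge\big(n(1-N^{-2/n})-C\ln\ln N\big)f^*.$$

*Proof* By enlarging $C$, we may assume that $n\ge2$ and that $N$ is large. Put $L=\ln N$ and $\psi(n,L)=n(1-e^{-2L/n})$. We will use

$$0\le\partial_n\psi\le1,\qquad 0\le\partial_L\psi\le2,\qquad 2L-2L^2/n\le\psi(n,L)\le2L.\tag{2}$$

(i) Scale so that $f^*=1$. The images $v_j$ of the vertices under $G$ then satisfy $\|v_j\|_2\le1$.

Consider a subspace $F$ of dimension $k\ge2$, and define $t>0$ by $(1-t^2)^{(k-1)/2}=1/(2kN)$. Then $kt^2\le\psi(k-1,L+\ln(2k))+1$. By Lemma 1, the union bound and (2), a random orthonormal basis $u_1,\dots,u_k$ of $F$ satisfies

$$k\max_ih(u_i)^2\le\big(\psi(n,L)+2\ln(2k)+1\big)\max_j\|P_Fv_j\|_2^2\tag{3}$$

with probability at least $1/2$. Put $k_0=\lceil L^3\rceil$. If $n<2k_0$, then (3) with $F=\mathbb R^n$ proves the claim.

Suppose that $2k_0\le n\le N^2$. Split a random orthonormal basis of $\mathbb R^n$ into groups with sizes in $[k_0,2k_0)$. For a unit vector $v$, a random subspace $F$ of dimension $k<n$ and $\beta>1$, we have by [2, Lemma 2.2]

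$$\Pr\big(\|P_Fv\|_2^2\ge\beta k/n\big)\le\exp\big(\tfrac k2(1-\beta+\ln\beta)\big).$$

For $\beta=1+7/L\le2$ and $k\ge k_0$, the right-hand side is at most $\exp(-k(\beta-1)^2/12)\le N^{-4}$. There are at most $N^3$ pairs of a group and a vertex. So with probability at least $1-1/N$, the span $F$ of every group satisfies $\max_j\|P_Fv_j\|_2^2\le\beta\dim F/n$. In each span choose a new basis satisfying (3). The union of these bases gives

$$g^*\le(1+7/L)\big(\psi(n,L)+2\ln(4k_0)+1\big)\le\psi(n,L)+C\ln L.$$

Suppose finally that $n>N^2$. The $v_j$ lie in a subspace of dimension $N$. By the previous cases, there are $w_j\in\mathbb R^N$ with the same Gram matrix and with $N\|w_j\|_\infty^2\le\psi(N,L)+C\ln L$. Stack $q=\lfloor n/N\rfloor$ copies of $w_j/\sqrt q$ and pad with zeros to length $n$. The Gram matrix is unchanged, so the resulting vectors equal $Hv_j$ for some $H\in\mathcal H$. Since $n/(qN)\le1+1/N$, the claim follows from (2).

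(ii) Put $k=\min\{n,\lceil L^2\rceil\}$ and $a=4k^2\ln(3k)<N$. Define $t>0$ by $(1-t^2)^{(k-1)/2}=a/N$. Fix a subspace $F$ of dimension $k$ and a $1/k$-net of its unit sphere with at most $(3k)^k$ points. Draw $v_1,\dots,v_N$ independently and uniformly from this sphere.

By Lemma 1, a given net point $u$ has $\max_j|u^Tv_j|<t$ with probability at most $e^{-a/(2k)}=(3k)^{-2k}$. Fix an outcome in which this happens at no net point, and let $\mathcal M=G^{-1}\operatorname{conv}\{v_1,\dots,v_N\}$. Then $f^*=1$ and $h(u)\ge r\|P_Fu\|_2$ for all $u$, where $r=\max\{t-1/k,0\}$. By (2) and the choice of $k$,

$$kr^2\ge kt^2-2\ge\psi(k-1,L-\ln a)-2\ge\psi(n,L)-2\ln a-5.\tag{4}$$

Since $\ln a\le C\ln L$, Lemma 2 completes the proof. □

In particular, $g^*\le(2+o(1))f^*\ln N$ in every dimension.

**Remark 1** For full-dimensional $\mathcal M$ we have $n<N$, and the proof of (i) does not need the vertices themselves. A value $h(u)$ costs two linear programs. Trying $O(\ln n)$ bases in each group and keeping the best one yields, with probability at least $1/2$, a factorization satisfying (i).

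**Remark 2** Zakharov [16] proved that, for an absolute $\gamma<1$, every measurable subset of the sphere of normalized measure at least $\gamma$ contains an orthonormal basis. Apply this to $\{u;\ h(u)\le t\sqrt{f^*}\}$, where $N(1-t^2)^{(n-1)/2}=1-\gamma$. By Lemma 1 and (2), the error term in (i) then improves nonconstructively to $C$.

### 2.1 Polytopes given by inequalities

**Theorem 2** *Let $m>n$. The supremum of $g^*/f^*$ over positive definite $A$ and full-dimensional polytopes in $\mathbb R^n$ with at most $m$ facets lies between $c\Delta$ and $C\Delta$, where $\Delta=\min\{n,\ln\binom mn\}$.*

*Proof* There are at most $\binom mn$ vertices, so the upper bound follows from (1) and Theorem 1.

For the lower bound, put $q=\min\{m-n,n\}$ and $\ell=\lfloor n/q\rfloor$. Then $\Delta\le Cq\ln(\ell+1)$. This is clear for $q=n$, and otherwise it follows from $\ln\binom mq\le q(1+\ln(m/q))$. Partition the coordinates into sets $I_1,\dots,I_q$ of size at least $\ell$, and let

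$$\mathcal M=\Big\{x\ge0;\ \sum_{i\in I_j}x_i\le1,\ j=1,\dots,q\Big\}.$$

This polytope has $n+q\le m$ facets. Its support function $\phi(y)=\sum_j\max\{0,\max_{i\in I_j}y_i\}$ is $\sqrt q$-Lipschitz and has standard Gaussian mean $\mu\ge cq\sqrt{\ln(\ell+1)}$.

Let $k=\lfloor c'q\ln(\ell+1)\rfloor\le n$ for a small absolute $c'>0$. As $g^*\ge f^*$, we may assume $k\ge1$. For a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times k}$ and a unit vector $u$, Gaussian concentration gives

$$\Pr\big(|\phi(\Gamma u)-\mu|>\mu/4\big)\le2\exp\big(-\mu^2/(32q)\big)<9^{-k}.$$

Hence some $\Gamma$ satisfies $|\phi(\Gamma u)-\mu|\le\mu/4$ on a $1/4$-net of the unit sphere with at most $9^k$ points. Let $\omega$ be the maximum of $\phi(\Gamma u)$ on the sphere. Sublinearity gives $\omega\le5\mu/4+\omega/4$, so $\omega\le5\mu/3$. It also shows that the minimum is at least $3\mu/4-\omega/4\ge\mu/3$.

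For the square matrix $G=(\Gamma\ \ 0)^T$ we obtain $f^*=\omega^2$, and Lemma 2 gives $g^*/f^*\ge k/25$. Both $f^*$ and $g^*$ are continuous in $G$, so a nonsingular perturbation of $G$ completes the proof. □

Thus $g^*/f^*=O(\ln n)$ whenever $m-n$ is bounded. For $m=2n$, the polytope in the proof is the unit cube, so the worst-case gap on a box is of order $n$.

## 3 Computational complexity

By the proof of the last inequality in (1), every factorization gives a bound between $g^*$ and $nf^*\le ng^*$. We show that no efficient method is substantially better in the worst case.

We reduce from the following NP-complete problem [5]. Given is a family $\mathcal S$ of $d$ three-element subsets of $\{1,\dots,d\}$, where $3$ divides $d$ and each element lies in exactly three sets. The question is whether there is an *exact cover*, that is, a subfamily partitioning $\{1,\dots,d\}$.

**Construction.** Let $s\ge0$ be an integer and $n=d(s+1)$. Split the coordinates of $\mathbb R^n$ into $d$ blocks of size $s+1$. For $S\in\mathcal S$, let $J_S$ consist of the $3(s+1)$ columns of $I_n$ in the blocks indexed by $S$. Let $Q_S$ be an orthogonal matrix of order $3(s+1)$ with $Q_Se=e$. Put

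$$V_S=J_SQ_S,\quad V=(V_S)_{S\in\mathcal S}\in\mathbb R^{n\times3n},\quad\mathcal M=\{x;\ \|V^Tx\|_\infty\le1\},\quad A=G=I_n.\tag{5}$$

**Lemma 3** *In (5) we have $\|V\|_2=\sqrt3$, and $f^*=n$ is attained at $e$. For $\lambda>0$, we have $g^*\le\lambda^2f^*$ if and only if $VZ\in\mathcal H$ for some $Z\in\mathbb R^{3n\times n}$ whose columns have $\ell_1$-norm at most $\lambda$. If there is an exact cover, then $g^*=f^*$.*

*Proof* We have $VV^T=\sum_SJ_SJ_S^T=3I_n$. Hence $3\|x\|_2^2=\|V^Tx\|_2^2\le3n$ on $\mathcal M$, and $e\in\mathcal M$ because $V^Te=e$. Linear programming duality gives $h(u)=\min\{\|z\|_1;\ Vz=u\}$, which proves the equivalence. For an exact cover, the columns of the corresponding $V_S$ form an orthonormal basis, so $\lambda=1$ is admissible. □

**Proposition 1** *Deciding whether $g^*=f^*$ is strongly NP-hard.*

*Proof* Take $s=0$ and $Q_S=\frac23ee^T-I_3$. By Lemma 3, it remains to derive an exact cover from $g^*=f^*$. In this case some orthonormal basis lies in the convex hull of the columns of $\pm V$. These columns are unit vectors, so by strict convexity every basis vector is one of them.

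A column of $3V_S$ has support $S$, and its nonzero entries are congruent to $-1$ modulo $3$. Its inner product with a column of $3V_T$ is therefore congruent to $|S\cap T|$. Thus any two basis vectors have equal or disjoint supports, and the distinct supports form an exact cover. □

To enlarge the gap, we take $s$ large and the $Q_S$ random. The point is that substantial contributions from two intersecting sets then almost never combine to an orthogonal matrix.

Let $W\subseteq\mathbb R^{3(s+1)}$ be the subspace of vectors with zero sum on each of the three blocks, and put $\Pi=P_W$. Then $\dim W=3s$ and $e\in W^\perp$. Let the $Q_S$ be independent, each acting as a Haar element of $SO(W)$ on $W$ and as the identity on $W^\perp$.

We use the following inequality [10, Theorem 5.17]. Let $\Phi$ be a function of independent Haar matrices in $SO(k)$, $k\ge3$, that is $\kappa$-Lipschitz for the $\ell_2$-sum of the Frobenius distances. Then

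$$\Pr(|\Phi-\mathbb E\Phi|\ge t)\le2\exp(-ckt^2/\kappa^2)\qquad(t>0).\tag{6}$$

**Lemma 4** *There is an absolute $c_0>0$ with the following property. Suppose that there is no exact cover, that $d$ is sufficiently large and that $s\ge d^4$. Put $\tau=\sqrt s/(40d)$. Then every fixed $Z\in\mathbb R^{3n\times n}$ satisfies*

$$\Pr\big(\|VZ-U\|_{\mathrm F}\le\tau\text{ for some }U\in\mathcal H\big)\le2\exp(-c_0s^2/d^2).$$

*Proof* Since no bound on $Z$ is assumed, we first normalize it. Split $Z$ into row blocks $Z_S$ matching the $V_S$, and let $\tilde Z$ have the blocks $\Pi Z_S$. Define the deterministic matrices

$$K=(I_n+\tilde Z^T\tilde Z)^{-1/2},\qquad Y=\tilde ZK.$$

Then $Y^TY=I_n-K^2$ and $\|Y\|_2,\|K\|_2\le1$. The columns of each block $Y_S$ lie in $W$. Put

$$X=VY,\qquad\Phi=\|X^TX-K^2\|_{\mathrm F}.$$

*Step 1: the event implies $\Phi\le4\tau$.* Let $P$ be the orthogonal projector in $\mathbb R^n$ onto the vectors with zero sum on every block. Then $PV_S=V_S\Pi$, so $X=PVZK$. Suppose that $\|VZ-U\|_{\mathrm F}\le\tau$ with $U\in\mathcal H$, and put $X_0=PUK$. We have

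$$\|X-X_0\|_{\mathrm F}\le\tau,\qquad\|X\|_2\le\sqrt3,\qquad\|X_0\|_2\le1.$$

Moreover, $K^2-X_0^TX_0=KU^T(I_n-P)UK$, and $I_n-P$ is a projector of rank $d$. Therefore $\Phi\le(\sqrt3+1)\tau+\sqrt d\le4\tau$.

*Step 2: the second moment of $\Phi$.* The matrices $X_S=V_SY_S$ are independent, have mean zero and sum to $X$. Also $X_S^TX_S=Y_S^TY_S$. With $D_{ST}=X_S^TX_T$ we thus have

$$X^TX-K^2=(2Y^TY-I_n)+\sum_{\{S,T\}}(D_{ST}+D_{ST}^T),$$

where the sum runs over unordered pairs of distinct members of $\mathcal S$. The expected Frobenius inner product of any two different terms on the right is zero, since some $X_S$ occurs in it exactly once.

For $a,b\in W$, invariance under $SO(W)$ gives $\mathbb E\,(Q_Sa)(Q_Sb)^T=\frac{a^Tb}{3s}\Pi$. Also $\operatorname{tr}(J_S\Pi J_S^TJ_T\Pi J_T^T)=s|S\cap T|$. So the entries of $D=D_{ST}$ satisfy

$$\mathbb E\,D_{ij}D_{kl}=\frac{|S\cap T|}{9s}(Y_S^TY_S)_{ik}(Y_T^TY_T)_{jl}.$$

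Summing over the indices yields

$$\mathbb E\|D\|_{\mathrm F}^2=\frac{|S\cap T|}{9s}\|Y_S\|_{\mathrm F}^2\|Y_T\|_{\mathrm F}^2,\qquad\mathbb E\operatorname{tr}(D^2)=\frac{|S\cap T|}{9s}\|Y_SY_T^T\|_{\mathrm F}^2\ge0.$$

Since $\|D+D^T\|_{\mathrm F}^2=2\|D\|_{\mathrm F}^2+2\operatorname{tr}(D^2)$, we conclude that

$$\mathbb E\Phi^2\ge\|I_n-2Y^TY\|_{\mathrm F}^2+\frac2{9s}\sum_{\{S,T\}}|S\cap T|\,\|Y_S\|_{\mathrm F}^2\|Y_T\|_{\mathrm F}^2.\tag{7}$$

*Step 3: $\mathbb E\Phi^2\ge s/(18d^2)$.* Call $S$ heavy if $\|Y_S\|_{\mathrm F}^2\ge s/(2d)$. If two heavy sets intersect, then their term in (7) gives the claim.

Otherwise the heavy sets are pairwise disjoint. As there is no exact cover, there are at most $d/3-1$ of them. Each $Y_S$ has rank at most $3s$, so the heavy blocks have a common kernel of dimension at least $n-(d-3)s\ge3s$. Let $F$ be a subspace of this kernel of dimension $3s$. Then

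$$\operatorname{tr}\big(P_F(I_n-2Y^TY)\big)=3s-2\sum_{S\text{ not heavy}}\|Y_SP_F\|_{\mathrm F}^2\ge2s.$$

By the Cauchy–Schwarz inequality, the first term in (7) is at least $4s/3$, and the claim holds again.

*Step 4: concentration.* Let $V,V'$ come from two choices $(Q_S),(Q_S')$. Since $\|Y\|_2\le1$, the corresponding values of $\Phi$ differ by at most

$$\|V^TV-V'^TV'\|_{\mathrm F}\le2\sqrt3\,\|V-V'\|_{\mathrm F}=2\sqrt3\Big(\sum_S\|Q_S-Q'_S\|_{\mathrm F}^2\Big)^{1/2}.$$

Integrating (6) gives $\operatorname{Var}\Phi\le C/s$. For large $d$, Step 3 then yields $\mathbb E\Phi\ge\sqrt s/(5d)=8\tau$. By (6), $\Pr(\Phi\le4\tau)\le2\exp(-cs\tau^2)$, and Step 1 completes the proof. □

The reduction needs rational matrices that are exactly orthogonal.

**Lemma 5** *For $s\ge1$ and large $n$, an algorithm using fair random bits and time polynomial in $n$ always outputs rational orthogonal matrices $\hat Q_S$ with $\hat Q_Se=e$. They can be coupled with the random $Q_S$ so that the matrices from (5) satisfy $\|V-\hat V\|_{\mathrm F}\le n^{-2}$ with probability at least $1-4/n$.*

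*Proof* We use the Householder generation of Haar matrices; cf. [14]. Put $k=3s$ and $H(w)=I-2ww^T/w^Tw$, with $H(0)=I$. Fix an explicit orthonormal basis $a_1,\dots,a_k$ of $W$. For $j=2,\dots,k$, let $\theta_j$ be independent uniform unit vectors in $\operatorname{span}(a_1,\dots,a_j)$, and put $w_j=a_j-\theta_j$.

Since $H(w_j)a_j=\theta_j$, induction shows that $H(w_k)\cdots H(w_2)H(a_1)^\sigma$ is Haar distributed on $O(W)$ when $\sigma$ is an independent fair bit. Fixing $\sigma\equiv k-1\pmod 2$ amounts to conditioning on determinant one, and so gives $Q_S$. All the $Q_S$ together use at most $3n$ reflections.

By Lemma 1, $\Pr(\|w_j\|_2\le n^{-2})\le n^{-2}$. The $\theta_j$ are normalized Gaussian vectors. Sampling the Gaussians to $O(\ln n)$ bits and applying the rational projector $\Pi$, we obtain for each reflection vector $w$ a rational $\hat w\in W$. With probability at least $1-1/n$, all of them satisfy $\|w-\hat w\|_2\le n^{-6}$.

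Let $\hat Q_S$ be the corresponding product of the $H(\hat w)$. It is rational, orthogonal, of polynomial bit size, and it fixes $e$. Finally, $\|H(w)-H(\hat w)\|_{\mathrm F}\le8\|w-\hat w\|_2/\|w\|_2$. So with probability at least $1-4/n$ the total error is at most $3n\cdot8n^{-4}\le n^{-2}$. □

**Theorem 3** *Fix $\varepsilon\in(0,1)$. Unless NP = ZPP, no polynomial-time algorithm distinguishes between*

$$g^*=f^*\qquad\text{and}\qquad g^*>n^{1-\varepsilon}f^*.$$

*This holds even if $A=I_n$, the polytope $\mathcal M=-\mathcal M$ is given by $6n$ rational inequalities, and $f^*=n$ is attained at $e$.*

*Proof* We may assume that $d$ is large in terms of $\varepsilon$. Put $s=d^{\lceil8/\varepsilon\rceil}$, so that $d\le n^{\varepsilon/8}$. Output the instance (5) built from the $\hat Q_S$ of Lemma 5. If there is an exact cover, then always $g^*=f^*$ by Lemma 3.

Suppose that there is none. With $\tau$ and $c_0$ from Lemma 4, put

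$$\lambda=n^{(1-\varepsilon)/2},\qquad p=\Big\lfloor\frac{c_0s^2}{2d^2n\ln(6n)}\Big\rfloor.$$

Since $s\ge n/(2d)$, we have $p\ge cn/(d^4\ln n)$ and $\tau^2\ge cn/d^3$. Hence, for large $d$,

$$\frac{p\tau^2}{12n}\ge\frac{cn}{d^7\ln n}\ge\lambda^2.\tag{8}$$

Let $\mathcal Z$ be the set of $3n\times n$ matrices in which every column is an average of $p$ vectors of the form $\pm\lambda e_i$. Then $|\mathcal Z|\le(6n)^{pn}\le\exp(c_0s^2/(2d^2))$. By Lemmas 4 and 5 and the union bound, with probability at least $1/2$ we have

$$\|V-\hat V\|_{\mathrm F}\le n^{-2}\quad\text{and}\quad\|VZ'-U\|_{\mathrm F}>\tau\ \text{ for all }Z'\in\mathcal Z,\ U\in\mathcal H.\tag{9}$$

We claim that (9) implies $g^*>\lambda^2f^*$. Otherwise Lemma 3 gives $U=\hat VZ\in\mathcal H$, where every column $z$ of $Z$ has $\|z\|_1\le\lambda$. Such a column is the mean of a distribution on the vectors $\pm\lambda e_i$. The average of $p$ independent samples has expected squared distance at most $\lambda^2/p$ from $z$. Thus some $Z'\in\mathcal Z$ satisfies

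$$\|Z-Z'\|_{\mathrm F}^2\le n\lambda^2/p\le\tau^2/12,$$

where we used (8). As $\|Z\|_{\mathrm F}\le\lambda\sqrt n\le n$, we get

$$\|VZ'-U\|_{\mathrm F}\le\sqrt3\,\|Z'-Z\|_{\mathrm F}+\|V-\hat V\|_{\mathrm F}\|Z\|_{\mathrm F}\le\frac\tau2+\frac1n\le\tau,$$

which contradicts (9).

A distinguishing algorithm would therefore accept every instance with an exact cover, and reject every other instance with probability at least $1/2$. This gives NP ⊆ coRP, and hence NP = ZPP. □

**Corollary 1** *Fix $\varepsilon\in(0,1)$ and assume NP ≠ ZPP. No polynomial-time algorithm always returns a number in $[g^*,n^{1-\varepsilon}g^*]$. Moreover, even under the promise $A=I_n$ and $g^*=f^*$, no polynomial-time algorithm always finds a rational factorization $A=R^TR$ with $R$ square and $n\max_{x\in\mathcal M}\|Rx\|_\infty^2\le n^{1-\varepsilon}f^*$.*

*Proof* Either algorithm would separate the two cases of Theorem 3. For the second one, stop it at its time bound and check its output by linear programming. □

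## 4 General preconditioning

In [7], the group $\mathcal H$ is enlarged to

$$\mathcal B=\{B\in\mathbb R^{n\times n};\ \|x\|_2\le\sqrt n\|Bx\|_\infty\ \forall x\in\mathbb R^n\}.$$

The resulting bound $b^*:=n\inf_{B\in\mathcal B}\max_{x\in\mathcal M}\|BGx\|_\infty^2$ satisfies $f^*\le b^*\le g^*$. Asymptotically, it improves the worst case of Theorem 1 by a factor of at most $\pi/2$. The proof is the classical averaging argument for the projection constant of a Euclidean space.

**Proposition 2** *For all $n\geq1$, $N\ge3$ and positive definite $A$, some polytope $\mathcal M\neq\{0\}$ with at most $N$ vertices satisfies*

$$b^*\ge\big(\tfrac2\pi\,n(1-N^{-2/n})-C\ln\ln N\big)f^*.$$

*Proof* As before, assume that $n\ge2$ and that $N$ is large. Take $\mathcal M,F,k,r$ from the proof of Theorem 1(ii). Any $B\in\mathcal B$ is nonsingular. Let $q_i^T$ be its rows, let $p_i$ be the columns of $B^{-1}$, and put $\omega=\max_ih(q_i)=\max_{x\in\mathcal M}\|BGx\|_\infty$. Then

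$$kr=r\operatorname{tr}(BP_FB^{-1})=r\sum_iq_i^TP_Fp_i\le\omega\sum_i\|P_Fp_i\|_2.$$

For a unit vector $\theta\in F$ and a suitable $y\in\{\pm1\}^n$, we have $\sum_i|\theta^Tp_i|=\theta^TB^{-1}y\le\sqrt n$. A uniform unit vector in $\mathbb R^k$ has $\mathbb E|\theta_1|\ge\sqrt{2/(\pi k)}$, so averaging over $\theta$ gives $\sum_i\|P_Fp_i\|_2\le\sqrt{\pi kn/2}$. Hence $n\omega^2\ge\frac2\pi kr^2$, and (4) applies. □

### 4.1 Nonnegative case

The class $\mathcal B^+$ is defined like $\mathcal B$, with the inequality required only for $x\ge0$. The following statement was conjectured in [7, Section 3.1].

**Proposition 3** *Deciding whether $B\in\mathcal B^+$ is co-NP-hard, even for rational $B\ge0$.*

*Proof* Let $B_0\in\{0,1\}^{d\times d}$ be the element–set incidence matrix of $\mathcal S$, and let

$$\nu=\max\{\|x\|_2^2;\ x\ge0,\ B_0x\le e\}.$$

An exact cover gives $\nu\ge d/3$. Suppose that there is none. Every feasible $x$ has $x\le e$ and $e^Tx\le d/3$. The sets with $x_S>1/2$ are pairwise disjoint, so there are at most $d/3-1$ of them. Therefore

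$$\|x\|_2^2\le\tfrac12e^Tx+\tfrac12\sum_{x_S>1/2}x_S\le\tfrac d3-\tfrac12.$$

Compute a rational $\alpha>0$ with $d/3-1/2\le\alpha^2d<d/3$. By homogeneity, $\alpha B_0\in\mathcal B^+$ if and only if $\nu\le\alpha^2d$. This holds if and only if there is no exact cover. □

## 5 Conclusion

We determined the worst-case gap in (1), asymptotically in terms of the number of vertices and up to a constant factor in terms of the number of facets. Unless NP = ZPP, no efficient search for a factorization can guarantee the ratio $n^{1-\varepsilon}$ on polytopes given by inequalities, even when an exact factorization bound exists.

Three questions remain open. First, Theorem 3 uses a randomized reduction, and an explicit choice of the matrices $Q_S$ would give the same conclusion under P ≠ NP. Second, our hard instances are not boxes, so the complexity of $g^*$ on a box is not settled here. Third, we do not know the exact worst-case constant for $b^*$, nor how well $b^*$ can be approximated.
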